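\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb R}

\title{An Elementary Proof of the Optimal Sup-norm Rates\\ for Nonparametric IV Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the minimax sup-norm rates that Chen and Christensen (2018) obtained for a nonparametric instrumental variables (NPIV) function and its derivatives. No assumption is added and no logarithm is lost. First, we write the series 2SLS estimator as the solution of one square linear system. In suitable bases the inverse of its population matrix is explicit and has norm at most two, however ill-posed the model is. A fourth-moment calculation then linearizes the estimator, and the same linearization handles both bias and noise. Matrix concentration inequalities and perturbation theorems for pseudoinverses and square roots are not needed. Second, we control heavy-tailed errors by a scalar inequality instead of truncation. Third, we prove the lower bound by counting dimensions, which shows that it holds for each fixed design satisfying the link condition.
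\end{abstract}

\section{Introduction}

Inference on the shape of a structural function, or on welfare measures computed from it, calls for error bounds that hold at all points simultaneously. This paper concerns such bounds in the nonparametric instrumental variables (NPIV) model
\begin{equation}\label{e-model}
 Y_i=h_0(X_i)+u_i,\qquad E[u_i|W_i]=0,
\end{equation}
in which $X_i\in\R^d$ may be endogenous, $W_i$ is an instrument, and the joint law of $(X_i,W_i)$ is unknown.

\citet{CC2018}, henceforth CC, determined the minimax sup-norm rates for estimating $h_0$ and its derivatives, and showed that the sieve NPIV estimator of \citet{NP}, \citet{AC} and \citet{BCK} attains them. Their result consists of an upper bound for general sieves (Lemma 3.1 and Theorem 3.1), its specialization to splines and wavelets (Corollary 3.1), and a lower bound (Theorem 3.2). We reprove these four statements and keep their numbers. Beyond elementary probability and linear algebra, we use only the textbook properties of splines, wavelets and H\"older spaces listed in Appendix \ref{s-basis}. The upper bound for general sieves does not use even these.

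The difficulty in the upper bound is that the estimator inverts an estimated matrix which is rectangular and nearly rank deficient. CC control the sample moment matrices by the matrix Bernstein inequality of \citet{Tropp}. They carry the errors through an inverse square root and a pseudoinverse by means of Weyl's inequality and the perturbation theorems of \citet{Schmitt} and \citet{Stewart}. They then expand the bias and the noise separately, and treat the noise by truncation and Bernstein's inequality.

Our argument has three parts. First, we keep the projected residual as an extra unknown. The estimator then solves a square system whose matrix is a plain sample average. If the sieve is orthonormalized \emph{after} projection on the instruments, the expectation of this matrix is well conditioned. All that remains is to bound a product of two sample averages, which we do by expanding a square. This one calculation shows both that the system is solvable and that its solution is nearly linear. Second, the inequality $\exp(x-|x|^{2+\delta})\le 1+x+x^2$ bounds the maximum of the linear term directly under $2+\delta$ moments. Third, for the lower bound we remove the low frequencies from a family of disjoint bumps. A dimension count shows that at least half of the bumps change little.

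The proof also gives slightly more than the original. The remainder in the linearization has no logarithmic factor, which closes a small gap in the original bound on the bias (Remark \ref{r-log}). The lower bound holds for every admissible law of $(X_i,W_i)$, whereas the original argument selects one under which $X_i$ is uniform.

The closest earlier work is CC and its precursor \citet{CC2013}. The formulation of the problem, the assumptions, and the reduction of the sup norm to a maximum over coefficients or grid points are all taken from CC. Optimal $L^2$ rates are due to \citet{HH} and \citet{CR}. \citet{CCK} build on the sup-norm theory to choose the sieve dimension from the data, and \citet{CQ} adapt it to off-policy evaluation. For exogenous regressors, see \citet{BCCK}, \citet{CC2015} and the local perturbation method of \citet{Peng}. We are not aware of an earlier proof of the NPIV result along the present lines.

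The individual devices have precedents. The square system is the augmented system of numerical least squares, and the idea of rescaling it to improve its conditioning goes back to \citet{Bjorck}. Over-identified moment problems are made just-identified by extra parameters in, for example, \citet{Imbens}. Bounding a spectral norm by the trace of a power is the classical moment method. The scalar inequality is a variant of the one underlying the mean estimator of \citet{Catoni}; \citet{BK} and \citet{Chang} study maximal inequalities of this type in much finer detail. The Gaussian submodel in the lower bound is that of \citet{CR}, and testing disjoint bumps by Fano's inequality is standard \citep{Tsybakov}.

Section \ref{s-est} introduces the estimator and the square system. Section \ref{s-rates} states the upper and lower bounds, and Section \ref{s-end} concludes. Appendix \ref{s-lemmas} states two moment inequalities, Appendix \ref{s-basis} collects the facts about bases, and Appendix \ref{s-proofs} contains every proof.

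\section{Estimator and the augmented system}\label{s-est}

\textbf{Sieve NPIV estimator.} The data $(Y_i,X_i,W_i)$, $i\le n$, are IID from (\ref{e-model}), with $h_0\in L^2(X)$. Let $\psi^J(x)$ and $b^K(w)$ be vectors of $J$ and $K$ basis functions, with spans $\Psi_J$ and $B_K$. As in CC, $J\le K=O(J)$ and $J\to\infty$ as $n\to\infty$. Let $\Psi$ and $B$ be the matrices with rows $\psi^J(X_i)'$ and $b^K(W_i)'$. The 2SLS fit of an outcome vector $v=(v_1,\ldots,v_n)'$ is the function
\begin{equation}\label{e-2sls}
 \wh Q[v]=\psi^J(\cdot)'[\Psi'B(B'B)^-B'\Psi]^-\Psi'B(B'B)^-B'v .
\end{equation}
The sieve NPIV estimator is $\wh h=\wh Q[Y]$. Its noiseless counterpart is $\wt h=\wh Q[h_0(X)]$, so that $\wh h-\wt h=\wh Q[u]$.

\medskip\noindent
\textbf{Augmented system.} Suppose that both matrices inverted in (\ref{e-2sls}) are nonsingular. This property, and the fit itself, then do not depend on the choice of bases. Take any bases $\phi$ of $\Psi_J$ and $b$ of $B_K$, and write $\phi_i=\phi(X_i)$, $b_i=b(W_i)$ and
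\[
 \wh G=\frac1n\sum_{i}b_ib_i',\qquad \wh S=\frac1n\sum_i b_i\phi_i',\qquad \bar Z=\frac1n\sum_i b_iv_i .
\]
Then $\wh Q[v]=\phi'\wh c$, where
\begin{equation}\label{e-aug}
 \begin{pmatrix}\wh G&\wh S\\ \wh S'&0\end{pmatrix}
 \begin{pmatrix}\wh\lambda\\ \wh c\end{pmatrix}
 =\begin{pmatrix}\bar Z\\0\end{pmatrix}.
\end{equation}
Indeed, eliminating $\wh\lambda$ leaves the normal equations $\wh S'\wh G^{-1}(\bar Z-\wh S\wh c)=0$.

\section{Optimal sup-norm convergence rates}\label{s-rates}

Subsection \ref{s-upper} contains the upper bounds and Subsection \ref{s-lower} the lower bound.

\medskip\noindent
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_X$ and $\|\cdot\|_W$ for the norms of $L^2(X)$ and $L^2(W)$, and $\|\cdot\|_\infty$ for the sup norm of a function or vector. For a multi-index $\alpha$, $|\alpha|$ is its order. A bar over a random quantity denotes its average over $i\le n$. The relation $a_n\lesssim b_n$ means $a_n=O(b_n)$, the relation $\asymp$ means $\lesssim$ in both directions, and ``wpa1'' means with probability tending to one.

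\medskip\noindent
\textbf{Sieve measure of ill-posedness.} Let $Th(w)=E[h(X_i)|W_i=w]$ and
\[
 \tau_J=\sup_{0\neq g\in\Psi_J}\|g\|_X/\|Tg\|_W\ \ge 1 .
\]
For a given $\varsigma>0$, the model is \emph{mildly ill-posed} if $\tau_J\lesssim J^{\varsigma/d}$ and \emph{severely ill-posed} if $\tau_J\lesssim\exp(\frac12J^{\varsigma/d})$.

\subsection{Sup-norm convergence rates}\label{s-upper}

The Gram matrices $G_\psi=E[\psi^J(X_i)\psi^J(X_i)']$ and $G_b=E[b^K(W_i)b^K(W_i)']$ are taken to be nonsingular. Put $e_J=\lambda_{\min}(G_\psi)$ and
\[
 \zeta_\psi=\sup_x|G_\psi^{-1/2}\psi^J(x)|,\qquad
 \zeta_b=\sup_w|G_b^{-1/2}b^K(w)|,\qquad
 \xi_\psi=\sup_x\|\psi^J(x)\|_{\ell^1},
\]
and let $\zeta=\max(\zeta_\psi,\zeta_b)$. Then $J\le K\le\zeta^2$, and $\|g\|_\infty\le\zeta_\psi\|g\|_X$ for $g\in\Psi_J$. Let $\Pi_J$ and $\Pi_K$ be the orthogonal projections of $L^2(X)$ onto $\Psi_J$ and of $L^2(W)$ onto $B_K$, and let $\|\Pi_J\|_\infty$ be the operator norm of $\Pi_J$ for the sup norm. The population 2SLS fit $Q_Jh$ is the minimizer of $\|\Pi_KT(h-g)\|_W$ over $g\in\Psi_J$.

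\begin{assumption}\label{a-data}
(i) The support $\mathcal X$ of $X_i$ is a nondegenerate compact rectangle, on which the density $f_X$ lies between two positive constants; (ii) the same is true of $W_i$; (iii) $T:L^2(X)\to L^2(W)$ is injective.
\end{assumption}

\begin{assumption}\label{a-res}
(i) $E[u_i^2|W_i]\le\sigma^2$ for a constant $\sigma$; (ii) $E|u_i|^{2+\delta}<\infty$ for some $\delta>0$.
\end{assumption}

\begin{assumption}\label{a-sieve}
(i) For some $\omega\ge0$ and $\omega'>0$, $|G_\psi^{-1/2}(\psi^J(x)-\psi^J(y))|\lesssim J^\omega|x-y|^{\omega'}$ on $\mathcal X$; (ii) $\tau_J\zeta^2/\sqrt n=O(1)$; (iii) $\zeta^{(2+\delta)/\delta}\sqrt{(\log n)/n}=O(1)$.
\end{assumption}

\begin{assumption}\label{a-approx}
With $r=h_0-\Pi_Jh_0$: (i) $\sup\{\|(\Pi_KT-T)g\|_W:g\in\Psi_J,\ \|g\|_X=1\}=o(\tau_J^{-1})$; (ii) $\tau_J\|Tr\|_W\lesssim\|r\|_X$; (iii) $\|Q_Jr\|_\infty\lesssim\|r\|_\infty$.
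\end{assumption}

\noindent
\textbf{Discussion of Assumptions.} These are Assumptions 1--4 of CC, with two relaxations. Their denseness condition 1(iv) is omitted, and 3(iii) has $O(1)$ where they require $o(1)$.

\medskip\noindent
\textbf{Choice of bases.} By Assumptions \ref{a-data}(iii) and \ref{a-approx}(i) and the triangle inequality, for large $n$ every $g\in\Psi_J$ satisfies $\|\Pi_KTg\|_W\ge\|g\|_X/(2\tau_J)$. Hence $g\mapsto\|\Pi_KTg\|_W$ is a Hilbert norm on $\Psi_J$. From now on $\phi$ is a basis that is orthonormal for this norm, $b=G_b^{-1/2}b^K$, and $S=E[b_i\phi_i']$. Since $\Pi_KT(\phi'c)=b'Sc$, we have for all $c\in\R^J$
\begin{equation}\label{e-norm}
 S'S=I_J,\qquad \|\phi'c\|_X\le2\tau_J|c|,\qquad \|\phi'c\|_\infty\le2\tau_J\zeta_\psi|c| .
\end{equation}
The coefficient vector of $Q_Jh$ minimizes $|E[b_ih(X_i)]-Sc|$, so $Q_Jh=\phi'S'E[b_ih(X_i)]$. The main step is to show that the sample fit obeys almost the same formula.

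\begin{proposition}\label{p-lin}
Let Assumptions \ref{a-data}(iii), \ref{a-sieve}(ii) and \ref{a-approx}(i) hold. Then both matrices inverted in (\ref{e-2sls}) are nonsingular wpa1. Moreover, let $v_i=v(Y_i,X_i,W_i)$ be square integrable, where the nonrandom function $v$ may depend on $n$, and let $Z_i=b_iv_i$. Then
\[
 \wh Q[v]=\phi'(S'\bar Z+R),\qquad |R|=O_p\Big(\frac{\tau_J\zeta}{\sqrt n}\,\big(E|\bar Z|^2\big)^{1/2}\Big).
\]
\end{proposition}

Taking $v_i=u_i$ gives the bound on the noise.

\begin{lemma}\label{l-sd}
Let Assumptions \ref{a-data}(iii), \ref{a-res}, \ref{a-sieve}(ii)(iii) and \ref{a-approx}(i) hold.\\
(1) $\|\wh h-\wt h\|_\infty=O_p\big(\tau_J\xi_\psi\sqrt{(\log J)/(ne_J)}\big)$.\\
(2) Under Assumptions \ref{a-data}(i) and \ref{a-sieve}(i) as well, $\|\wh h-\wt h\|_\infty=O_p\big(\tau_J\zeta_\psi\sqrt{(\log n)/n}\big)$.
\end{lemma}

Taking $v_i=(h_0-\Pi_Jh_0)(X_i)$ gives the bound on the bias, and with it the main theorem.

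\begin{theorem}\label{t-rate}
Let Assumptions \ref{a-data}(iii), \ref{a-sieve}(ii) and \ref{a-approx} hold.\\
(1) $\|\wt h-h_0\|_\infty=O_p(\|h_0-\Pi_Jh_0\|_\infty)$.\\
(2) Under Assumptions \ref{a-res} and \ref{a-sieve}(iii) as well,
\[
 \|\wh h-h_0\|_\infty=O_p\Big(\|h_0-\Pi_Jh_0\|_\infty+\tau_J\xi_\psi\sqrt{(\log J)/(ne_J)}\Big).
\]
(3) If in addition $\|\Pi_J\|_\infty\lesssim1$ and $\xi_\psi/\sqrt{e_J}\lesssim\sqrt J$, then
\[
 \|\wh h-h_0\|_\infty=O_p\Big(\inf_{g\in\Psi_J}\|h_0-g\|_\infty+\tau_J\sqrt{(J\log J)/n}\Big).
\]
\end{theorem}

Let $B_\infty(p,L)$ be the ball of radius $L>0$ in the H\"older space $B^p_{\infty,\infty}(\mathcal X)$, where $p>0$.

\begin{corollary}\label{c-deriv}
Let Assumptions \ref{a-data} and \ref{a-approx} hold, let $h_0\in B_\infty(p,L)$, and let $0\le|\alpha|<p$. Suppose $\Psi_J$ is a B-spline space of order $\gamma>p$ or a Cohen--Daubechies--Vial (CDV) wavelet space of regularity $\gamma>p$, and $B_K$ is a cosine, spline or wavelet space.\\
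(1) Under Assumption \ref{a-sieve}(ii), $\|\partial^\alpha\wt h-\partial^\alpha h_0\|_\infty=O_p(J^{-(p-|\alpha|)/d})$.\\
(2) Under Assumptions \ref{a-res} and \ref{a-sieve}(ii)(iii),
\[
 \|\partial^\alpha\wh h-\partial^\alpha h_0\|_\infty=O_p\Big(J^{-(p-|\alpha|)/d}+\tau_JJ^{|\alpha|/d}\sqrt{(J\log J)/n}\Big).
\]
(2.a) In the mildly ill-posed case, let $p\ge d/2$, $\delta\ge d/(p+\varsigma)$ and $J\asymp(n/\log n)^{d/(2(p+\varsigma)+d)}$. Then Assumption \ref{a-sieve}(ii)(iii) holds and the rate in (2) is $(n/\log n)^{-(p-|\alpha|)/(2(p+\varsigma)+d)}$.\\
(2.b) In the severely ill-posed case, let $(\log n)^{d/\varsigma}\lesssim J\le(c_0\log n)^{d/\varsigma}$ with $0<c_0<1$. Then Assumption \ref{a-sieve}(ii)(iii) holds and the rate in (2) is $(\log n)^{-(p-|\alpha|)/\varsigma}$.
\end{corollary}

Every probability bound in the proofs of these results comes from Markov's inequality, with constants determined by those in the hypotheses. The rates are therefore uniform over any family of models that satisfies the hypotheses uniformly.

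\begin{remark}\label{r-log}\normalfont
Two boundary cases deserve mention; we refer to the January 2017 version of CC. In the proof of their Lemma A.3, the bound on the term $T_3$ contains a factor $\sqrt{\log J}$ from the matrix Bernstein inequality, which is then omitted from one summand. Keeping it leads to the stronger condition $\tau_J\zeta^2\sqrt{(\log J)/n}=O(1)$. Proposition \ref{p-lin} has no such factor, so Theorem \ref{t-rate}(1) holds as they state it. Also, when $\delta=d/(p+\varsigma)$ in Corollary \ref{c-deriv}(2.a), the quantity in Assumption \ref{a-sieve}(iii) is bounded but does not vanish. The $O(1)$ form of that assumption covers this endpoint.
\end{remark}

\subsection{Lower bounds}\label{s-lower}

Normalize $\mathcal X=[0,1]^d$. Let $\{\chi_{j,l}\}$ be a tensor-product CDV wavelet basis of regularity $\gamma>p$, where $j$ is the resolution level and $l$ enumerates the functions at that level.

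\medskip\noindent
\textbf{Condition LB.} \emph{(i) Assumption \ref{a-data} holds; (ii) $E[u_i^2|W_i]\ge\underline\sigma^2>0$; (iii) for a positive decreasing function $\nu$, the bound $\|Th\|_W^2\lesssim\sum_{j,l}\nu(2^j)^2\langle h,\chi_{j,l}\rangle_X^2$ holds uniformly over $h\in B_\infty(p,L)$.}

\begin{theorem}\label{t-lb}
Fix $\underline\sigma>0$ and any law of $(X_i,W_i)$ satisfying Condition LB(i)(iii). For $0\le|\alpha|<p$ let
\[
 r_n=\begin{cases}
 (n/\log n)^{-(p-|\alpha|)/(2(p+\varsigma)+d)}&\text{if }\nu(t)=t^{-\varsigma}\text{ (mildly ill-posed)},\\
 (\log n)^{-(p-|\alpha|)/\varsigma}&\text{if }\nu(t)=\exp(-\frac12t^\varsigma)\text{ (severely ill-posed)}.
 \end{cases}
\]
There is a constant $c>0$ such that
\[
 \liminf_{n\to\infty}\ \inf_{\wh g_n}\ \sup_{h\in B_\infty(p,L)}\mathbb P_h\big(\|\wh g_n-\partial^\alpha h\|_\infty\ge cr_n\big)\ge\frac12 .
\]
Here $\wh g_n$ ranges over all estimators, and the supremum also ranges over the conditional laws of $u_i$ given $(X_i,W_i)$ that satisfy $E[u_i|W_i]=0$ and Condition LB(ii).
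\end{theorem}

Theorem 3.2 of CC takes the supremum over the laws of $(X_i,W_i)$ as well, so it follows at once. The rates $r_n$ agree with those of Corollary \ref{c-deriv}(2.a) and (2.b).

\section{Conclusion}\label{s-end}

The optimal sup-norm rates for NPIV follow from one block-matrix identity, two moment inequalities and a dimension count. We close with a consequence for the applications to inference in CC, which we have not reproved.

\medskip\noindent
\textbf{Uniform linearization.} Take $v_i=u_i$ in Proposition \ref{p-lin} and impose Assumption \ref{a-res}(i). Simultaneously for all nonzero linear functionals $f$ on $\Psi_J$,
\[
 \sqrt n\,\frac{|f(\wh h-\wt h)-f(\phi)'S'\bar Z|}{|f(\phi)|}\le\sqrt n\,|R|=O_p\big(\tau_J\zeta\sqrt{J/n}\big),
\]
where $f$ acts on $\phi$ componentwise. The pointwise and uniform limit theory of CC starts from the same expansion with the larger remainder $\tau_J\zeta\sqrt{(J\log J)/n}$.

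\appendix

\section{Additional lemmas for sup-norm rates}\label{s-lemmas}

The first lemma bounds a product of two averages. The two factors may depend on each other arbitrarily within an observation.

\begin{lemma}\label{l-prod}
Let $(D_i,U_i)$, $i\le n$, be IID, where $D_i$ is a symmetric $m\times m$ matrix and $U_i\in\R^m$ is square integrable. Suppose that $ED_i=0$, $\|D_i\|\le n\rho$, and $E|D_i\theta|^2\le n\rho^2$ for every nonrandom unit vector $\theta$. Then:
\[
 (1)\quad E|\bar D\bar U|^2\le5\rho^2E|\bar U|^2;\qquad\qquad (2)\quad E\|\bar D\|^4\le5m\rho^4 .
\]
\end{lemma}

The second is a maximal inequality.

\begin{lemma}\label{l-max}
Let $V_1,\ldots,V_n\in\R^N$ be IID with mean zero and coordinate variances at most $\sigma^2$. Let $\delta>0$ and $t=\sqrt{\log(2N)/n}$. Then
\[
 E\|\bar V\|_\infty\le t\big(1+\sigma^2+t^\delta E\|V_1\|_\infty^{2+\delta}\big).
\]
\end{lemma}

\section{Spline and wavelet bases}\label{s-basis}

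Rescale $\mathcal X$ to $[0,1]^d$. As in CC, the spaces are tensor products and the spline knots have a bounded mesh ratio. We use the following standard facts. See \citet{Schumaker} for splines, \citet{CDV} and \citet{Cohen} for wavelets, and \citet{Triebel} for (F4).

\begin{itemize}
\item[(F1)] \emph{Local basis.} $\Psi_J$ has a basis $\{\psi_k\}$, indexed by a subset of $\mathbb Z^d$, with $\int(\sum_kc_k\psi_k)^2\,dx\asymp|c|^2$. Each $\psi_k$ is bounded by $O(\sqrt J)$ and has support of volume $O(1/J)$. For a fixed integer $\kappa$, $\psi_k\psi_l=0$ whenever $\|k-l\|_\infty>\kappa$. One takes the B-splines multiplied by $\sqrt J$, or the CDV scaling functions that span $\Psi_J$.
\item[(F2)] \emph{Inverse and direct estimates.} Let $|\alpha|<p<\gamma$. Then $\|\partial^\alpha g\|_\infty\lesssim J^{|\alpha|/d}\|g\|_\infty$ for $g\in\Psi_J$. Each $h\in B_\infty(p,L)$ has an approximant $h_J\in\Psi_J$ with $\|\partial^\alpha(h-h_J)\|_\infty\lesssim J^{-(p-|\alpha|)/d}$ for all such $\alpha$.
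\item[(F3)] \emph{Wavelet count.} The system $\{\chi_{j,l}\}$ is orthonormal for Lebesgue measure. For large $j$, exactly $2^{jd}$ of its members have level below $j$.
\item[(F4)] \emph{H\"older norm.} Let $\Delta_y^\ell$ be the $\ell$th difference with step $y$, for a fixed integer $\ell>p$. For a function $h$ on $\R^d$, the $B^p_{\infty,\infty}$ norm of its restriction to $[0,1]^d$ is at most a constant times $\|h\|_\infty+\sup_{y\ne0}|y|^{-p}\|\Delta_y^\ell h\|_\infty$.
\end{itemize}

\begin{lemma}\label{l-basis}
Under Assumption \ref{a-data}(i), the basis in (F1) satisfies $\zeta_\psi\le\xi_\psi/\sqrt{e_J}\lesssim\sqrt J$, and $\|\Pi_J\|_\infty\lesssim1$.
\end{lemma}

This lemma is known; see \citet{Huang} and \citet{CC2015} for the bound on $\|\Pi_J\|_\infty$. For completeness we include a proof by the band-matrix method of \citet{Demko}.

\section{Proofs}\label{s-proofs}

Throughout, $n$ is large and $\tau=\tau_J$.

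\subsection{Proofs for Appendix \ref{s-lemmas}}

\begin{proof}[\textbf{Proof of Lemma \ref{l-prod}}]
For \textbf{Result (1)}, suppose first that $EU_1=0$, and let $s^2=E|U_1|^2=nE|\bar U|^2$. In the expansion
\[
 n^4E|\bar D\bar U|^2=\sum_{i,j,k,l}E\langle D_iU_j,D_kU_l\rangle,
\]
a term vanishes if some index occurs only once. The $n$ terms with four equal indices are each at most $n^2\rho^2s^2$. Each of the other $3n(n-1)$ terms equals one of
\[
 E|D_1U_2|^2,\qquad E\langle D_1U_2,D_2U_1\rangle,\qquad |E[D_1U_1]|^2=\sup_{|\theta|=1}\big(E\langle D_1\theta,U_1\rangle\big)^2 .
\]
All three are at most $n\rho^2s^2$: the first by conditioning on $U_2$, and the other two by Cauchy--Schwarz. Hence $E|\bar D\bar U|^2\le4\rho^2s^2/n=4\rho^2E|\bar U|^2$.

In general let $\mu=EU_1$. Since $E|\bar D\mu|^2\le\rho^2|\mu|^2$, the Minkowski and Cauchy--Schwarz inequalities give
\[
 (E|\bar D\bar U|^2)^{1/2}\le\rho|\mu|+2\rho(E|\bar U-\mu|^2)^{1/2}\le\sqrt5\,\rho\,(E|\bar U|^2)^{1/2}.
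\]

For \textbf{Result (2)}, apply (1) with $U_i=D_i\theta_k$, where $\theta_1,\ldots,\theta_m$ is an orthonormal basis:
\[
 E\|\bar D\|^4\le E\operatorname{tr}\bar D^4=\sum_kE|\bar D\bar D\theta_k|^2\le5\rho^2\sum_kE|\bar D\theta_k|^2\le5m\rho^4.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l-max}}]
Every real $x$ satisfies $\exp(x-|x|^{2+\delta})\le1+x+x^2$. Indeed, $e^x\le1+x+x^2$ for $x\le1$, and the left side is at most $1$ for $x>1$. Let $F=\sum_i\|tV_i\|_\infty^{2+\delta}$, which we may assume integrable. Taking $x=\pm tV_{il}$ and using independence,
\[
 E\exp(\pm nt\bar V_l-F)\le(1+t^2\sigma^2)^n\le e^{nt^2\sigma^2}
\]
for each coordinate $l$. Sum over the $2N$ choices of sign and coordinate and apply Jensen's inequality. This gives $E[nt\|\bar V\|_\infty-F]\le\log(2N)+nt^2\sigma^2$. Now divide by $nt$.
\end{proof}

\subsection{Proofs for Section \ref{s-upper}}

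\begin{proof}[\textbf{Proof of Proposition \ref{p-lin}}]
The matrix in (\ref{e-aug}) is the average $\bar M$ of the matrices $M_i$ below. Their mean $M$ is inverted using $S'S=I_J$:
\[
 M_i=\begin{pmatrix}b_ib_i'&b_i\phi_i'\\ \phi_ib_i'&0\end{pmatrix},\qquad
 M=\begin{pmatrix}I_K&S\\S'&0\end{pmatrix},\qquad
 M^{-1}=\begin{pmatrix}I_K-SS'&S\\S'&-I_J\end{pmatrix}.
\]
The block-diagonal and off-diagonal parts of $M^{-1}$ each have norm one, so $\|M^{-1}\|\le2$.

We have $|b_i|\le\zeta$ and, by (\ref{e-norm}), $|\phi_i|\le2\tau\zeta$. For a unit vector $\theta=(\lambda',c')'$ it follows that
\[
 |M_i\theta|\le3\tau\zeta\,|b_i'\lambda|+\zeta\,|\phi_i'c| .
\]
The right side is at most $5\tau\zeta^2$. Its root mean square is at most $5\tau\zeta$, by orthonormality of $b$ and (\ref{e-norm}). Assumption \ref{a-sieve}(ii) gives $\zeta\le\sqrt n$ for large $n$. So $D_i=M_i-M$ satisfies the conditions of Lemma \ref{l-prod} with
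\[
 \rho=10\tau\zeta/\sqrt n\lesssim\zeta^{-1}\le K^{-1/2}.
\]

By Lemma \ref{l-prod}(2), $E\|\bar D\|^4\le10K\rho^4\lesssim1/K$, so $\|\bar D\|\le\frac14$ wpa1. On this event $\bar M=M+\bar D$ is invertible with $\|\bar M^{-1}\|\le4$, and $\|\wh G-I_K\|\le\frac14$. Thus $\wh G$ and the Schur complement $-\wh S'\wh G^{-1}\wh S$ are nonsingular, which is the first claim.

On the same event, with $U_i=M^{-1}(Z_i',0')'$, the solution of (\ref{e-aug}) is
\[
 \bar M^{-1}M\bar U=\bar U-\bar M^{-1}\bar D\bar U .
\]
The lower block of $\bar U$ is $S'\bar Z$, so $|R|\le4|\bar D\bar U|$ wpa1. Lemma \ref{l-prod}(1) gives $E|\bar D\bar U|^2\le20\rho^2E|\bar Z|^2$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l-sd}}]
Apply Proposition \ref{p-lin} with $v_i=u_i$. Here $EZ_i=0$ and $E|\bar Z|^2\le\sigma^2\zeta^2/n$. Therefore
\[
 \wh h-\wt h=\phi'\wh c,\qquad \wh c=S'\bar Z+R,\qquad |R|=O_p(\tau\zeta^2/n)=O_p(n^{-1/2}).
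\]
We claim that for nonrandom $a_1,\ldots,a_N\in\R^J$ with $\log N\lesssim\log n$,
\begin{equation}\label{e-max}
 \max_l|a_l'\wh c|=O_p\Big(\max_l|a_l|\sqrt{\log(2N)/n}\Big).
\end{equation}
By scaling we may assume $\max_l|a_l|=1$. The contribution of $R$ is then $O_p(n^{-1/2})$. The variables $V_{il}=(Sa_l)'b_iu_i$ are centered, have variance at most $\sigma^2$, and satisfy $|V_{il}|\le\zeta|u_i|$. With $t$ as in Lemma \ref{l-max}, Assumptions \ref{a-res}(ii) and \ref{a-sieve}(iii) give $t^\delta\zeta^{2+\delta}E|u_i|^{2+\delta}=O(1)$. That lemma now yields (\ref{e-max}).

For \textbf{Result (1)}, write $\phi=H\psi^J$. The middle inequality in (\ref{e-norm}) says that $\|HG_\psi^{1/2}\|\le2\tau$, so the columns of $H$ have length at most $2\tau/\sqrt{e_J}$. Apply (\ref{e-max}) to these $J\lesssim\sqrt n$ columns and use $\|\phi'\wh c\|_\infty\le\xi_\psi\|H'\wh c\|_\infty$.

For \textbf{Result (2)}, the bound on $HG_\psi^{1/2}$ and Assumption \ref{a-sieve}(i) give $|\phi(x)-\phi(y)|\lesssim\tau J^\omega|x-y|^{\omega'}$. So there is a grid $x_1,\ldots,x_N$ in $\mathcal X$, of size polynomial in $n$, such that each $\phi(x)$ lies within $\tau/\sqrt n$ of some $\phi(x_l)$. Then
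\[
 \|\phi'\wh c\|_\infty\le\max_l|\phi(x_l)'\wh c|+\tau|\wh c|/\sqrt n .
\]
Since $|\wh c|=O_p(1)$ and $|\phi(x_l)|\le2\tau\zeta_\psi$, the result follows from (\ref{e-max}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t-rate}}]
For \textbf{Result (1)}, let $r=h_0-\Pi_Jh_0$ and $a=\|r\|_\infty$, which we may assume finite. When the matrices in (\ref{e-2sls}) are nonsingular, $\wh Q$ reproduces every element of $\Psi_J$. Hence $\wt h-h_0=\wh Q[r(X)]-r$ wpa1. Apply Proposition \ref{p-lin} with $v_i=r(X_i)$. By Assumption \ref{a-approx}(ii) and the bound $|Z_i|\le\zeta a$,
\[
 |EZ_1|=\|\Pi_KTr\|_W\lesssim a/\tau,\qquad E|\bar Z-EZ_1|^2\le\zeta^2a^2/n\lesssim a^2/\tau^2 .
\]
Thus $E|\bar Z|^2\lesssim a^2/\tau^2$ and $|R|=O_p(\zeta a/\sqrt n)$. Since $Q_Jr=\phi'S'EZ_1$, display (\ref{e-norm}) and Assumption \ref{a-sieve}(ii) give
\[
 \|\wh Q[r(X)]-Q_Jr\|_\infty\le2\tau\zeta\big(|\bar Z-EZ_1|+|R|\big)=O_p(\tau\zeta^2a/\sqrt n)=O_p(a).
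\]
Finally, $\|Q_Jr\|_\infty\lesssim a$ by Assumption \ref{a-approx}(iii).

\textbf{Result (2)} follows on adding Lemma \ref{l-sd}(1). For \textbf{Result (3)}, note that $r=(I-\Pi_J)(h_0-g)$ for every $g\in\Psi_J$, so $a\le(1+\|\Pi_J\|_\infty)\|h_0-g\|_\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c-deriv}}]
The fits do not depend on the basis wpa1, so we use the basis in (F1). By Lemma \ref{l-basis}, (F2) and Theorem \ref{t-rate}, \textbf{Results (1) and (2)} hold for $\alpha=0$. Let $h_J$ be the approximant of $h_0$ in (F2). For any $g\in\Psi_J$,
\[
 \|\partial^\alpha(g-h_0)\|_\infty\le\|\partial^\alpha(g-h_J)\|_\infty+\|\partial^\alpha(h_J-h_0)\|_\infty\lesssim J^{|\alpha|/d}\big(\|g-h_0\|_\infty+J^{-p/d}\big).
\]
Taking $g=\wt h$ and $g=\wh h$ gives the results for all $|\alpha|<p$.

Next, $\zeta^2\lesssim J$. For spline and wavelet spaces this is Lemma \ref{l-basis}, applied to $X_i$ and to $W_i$. For cosines it holds because they are uniformly bounded and Lebesgue orthonormal, and the density of $W_i$ is bounded below. So Assumption \ref{a-sieve}(ii)(iii) reduces to
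\[
 \tau^2J^2\lesssim n\qquad\text{and}\qquad J^{1+2/\delta}\lesssim n/\log n .
\]
In case \textbf{(2.a)}, $J^{1+2(p+\varsigma)/d}\asymp n/\log n$. The two conditions then follow from $p\ge d/2$ and $\delta\ge d/(p+\varsigma)$, respectively. In case \textbf{(2.b)} they hold because $\tau^2\lesssim n^{c_0}$ and $J$ is of the order of a power of $\log n$. In both cases $\tau\sqrt{(J\log J)/n}\lesssim J^{-p/d}$, so the rate is $J^{-(p-|\alpha|)/d}$, as stated.
\end{proof}

\subsection{Proofs for Section \ref{s-lower}}

\begin{proof}[\textbf{Proof of Theorem \ref{t-lb}}]
\textbf{Step 1: Alternatives.} Fix a nonzero $C^\infty$ function $\beta$ with compact support in $(0,1)^d$. Compact support implies $\|\partial^\alpha\beta\|_\infty>0$. For a large level $j$ let $m=32\cdot2^j$ and $N=m^d$. For $\theta\in\R^N$ define
\[
 h_\theta(x)=\epsilon\,m^{-p}\sum_{k\in\{0,\ldots,m-1\}^d}\theta_k\,\beta(mx-k).
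\]
The summands have disjoint supports, so
\begin{equation}\label{e-bump}
 \|\partial^\alpha h_\theta\|_\infty=\epsilon\,m^{|\alpha|-p}\|\partial^\alpha\beta\|_\infty\|\theta\|_\infty,\qquad
 \int h_\theta^2\,dx\lesssim\epsilon^2m^{-2p-d}|\theta|^2 .
\end{equation}
If $|\theta|\le1$, then $\|\Delta_y^\ell h_\theta\|_\infty\lesssim\epsilon m^{-p}\min\{1,(m|y|)^\ell\}\le\epsilon|y|^p$. By (F4), all such $h_\theta$ lie in $B_\infty(p,L)$ once $\epsilon>0$ is small enough, independently of $j$.

Let $\mathcal E$ be the subspace of those $\theta$ for which $h_\theta$ is orthogonal in $L^2(X)$ to all members of the wavelet basis of level below $j$. By (F3) its codimension is at most $2^{jd}\le N/32$. Let $\theta^k$ be the orthogonal projection onto $\mathcal E$ of the $k$th coordinate vector $\mathbf e_k$. Then $|\theta^k|\le1$, and taking the trace of the complementary projection gives
\[
 \sum_k|\mathbf e_k-\theta^k|^2=\operatorname{codim}\mathcal E\le N/32 .
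\]
Hence the set $\mathcal K=\{k:|\mathbf e_k-\theta^k|\le\frac14\}$ has at least $N/2$ elements. For distinct $k,l\in\mathcal K$, the $k$th coordinates of $\theta^k$ and $\theta^l$ differ by at least $\frac12$. So by (\ref{e-bump}) the functions $g_k=h_{\theta^k}$, $k\in\mathcal K$, satisfy
\begin{equation}\label{e-sep}
 \|\partial^\alpha g_k-\partial^\alpha g_l\|_\infty\ge2s\quad(k\ne l),\qquad s=\tfrac14\epsilon\,m^{|\alpha|-p}\|\partial^\alpha\beta\|_\infty .
\end{equation}
For $g_k$, only levels $j$ and above contribute to the sum in Condition LB(iii). Monotonicity of $\nu$ and Bessel's inequality for the function $g_kf_X$ give
\begin{equation}\label{e-weak}
 \|Tg_k\|_W^2\lesssim\nu(2^j)^2\int(g_kf_X)^2\,dx\lesssim\epsilon^2\nu(2^j)^2\,2^{-j(2p+d)} .
\end{equation}

\textbf{Step 2: Testing.} Let $\eta_i\sim N(0,\underline\sigma^2)$ be independent of $(X_i,W_i)$. Let $P_k$ be the law of the sample when $Y_i=Tg_k(W_i)+\eta_i$, and let $P_*$ be its law when $Y_i=\eta_i$. Under $P_k$, model (\ref{e-model}) holds with structural function $g_k$ and error $u_i=Tg_k(W_i)-g_k(X_i)+\eta_i$, and this error satisfies Condition LB(ii). The law of $(X_i,W_i)$ is the same under all these measures. By (\ref{e-weak}), the Kullback--Leibler divergences are
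\[
 \mathrm{KL}(P_k,P_*)=\frac{n\|Tg_k\|_W^2}{2\underline\sigma^2}\lesssim\epsilon^2n\,\nu(2^j)^2\,2^{-j(2p+d)} .
\]
In the mildly ill-posed case take $2^j\asymp(n/\log n)^{1/(2(p+\varsigma)+d)}$. The bound is then $O(\epsilon^2\log n)$, while $\log\#\mathcal K\asymp\log n$. In the severely ill-posed case take the least $j$ with $2^j\ge(\log n)^{1/\varsigma}$. Then $n\nu(2^j)^2\le1$ and the bound tends to zero. In both cases, for a small fixed $\epsilon$ and large $n$, we have $s\asymp r_n$ and $\mathrm{KL}(P_k,P_*)+\log2\le\frac12\log\#\mathcal K$ for every $k\in\mathcal K$.

Given an estimator $\wh g_n$, the events $A_k=\{\|\wh g_n-\partial^\alpha g_k\|_\infty<s\}$ are disjoint by (\ref{e-sep}). So $P_*(A_k)\le1/\#\mathcal K$ for some $k\in\mathcal K$. Restricting two measures to the partition $\{A_k,A_k^c\}$ cannot increase their divergence, whence
\[
 \mathrm{KL}(P_k,P_*)\ge P_k(A_k)\log\#\mathcal K-\log2 .
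\]
Therefore $P_k(A_k)\le\frac12$. That is, $\|\wh g_n-\partial^\alpha g_k\|_\infty\ge s$ with $P_k$-probability at least $\frac12$.
\end{proof}

\subsection{Proofs for Appendix \ref{s-basis}}

\begin{proof}[\textbf{Proof of Lemma \ref{l-basis}}]
By (F1) and Assumption \ref{a-data}(i), the eigenvalues of $G_\psi$ lie in a fixed interval $[c,C]\subset(0,\infty)$. At most $(2\kappa+1)^d$ basis functions are nonzero at any point, so $\xi_\psi\lesssim\sqrt J$. This gives the first claim.

The matrix $A=I-G_\psi/C$ has norm at most $q=1-c/C<1$, and $A_{kl}=0$ when $\|k-l\|_\infty>\kappa$. Each row of $A^m$ therefore has at most $(2\kappa m+1)^d$ nonzero entries, and hence has $\ell^1$ norm at most $(2\kappa m+1)^{d/2}q^m$. Summing over $m$ shows that the rows of $G_\psi^{-1}=C^{-1}\sum_{m\ge0}A^m$ are bounded in $\ell^1$. Since $|E[\psi_k(X_i)h(X_i)]|\lesssim J^{-1/2}\|h\|_\infty$ by (F1),
\[
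 \|\Pi_Jh\|_\infty\le\xi_\psi\,\big\|G_\psi^{-1}E[\psi^J(X_i)h(X_i)]\big\|_\infty\lesssim\|h\|_\infty.\qedhere
\]
\end{proof}

\end{document}
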